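# Exact algorithm for trembling-hand refinements with trembles of exponential degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash equilibria can prescribe poor play after a mistake. Trembling-hand refinements repair this. In two-player zero-sum games they are limits of solutions to *trembling linear programs*, whose data are polynomials in a vanishing parameter. Known exact algorithms take time polynomial in the degree of these polynomials. We give an algorithm whose running time is polynomial in the input length, with exponents written in binary, and in a measure of cancellation in the minors of the data. That measure is zero for all densely encoded programs, for almost all coefficients, and for exponents in general position. For arbitrary programs, we show that finding a limit solution is polynomial-time equivalent to finding the lowest-order term of a determinant. As an application, we compute in polynomial time extensive-form perfect equilibria that no polynomial trembles of subexponential degree can reach.

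## 1 Introduction

A *Nash equilibrium (NE)* guarantees optimal play only in the parts of a game that it reaches with positive probability. Selten [1975] addressed this by forcing every action to be played with a small probability, called a *tremble*, and letting the trembles vanish. The limits are *extensive-form perfect equilibria (EFPEs)*. *Quasi-perfect equilibria (QPEs)* [van Damme, 1984] are a variant in which players disregard their own future trembles.

The limit depends on the relative sizes of the trembles, and simple models of mistakes lead to very different sizes. Suppose that mistakes are ranked, and each is infinitely less likely than all earlier ones combined. The natural tremble for the $j$-th mistake is then $\epsilon^{2^j}$. It has a short description but exponential degree. This paper is about computing with such trembles.

### 1.1 Prior state of the art

Jeroslow [1973] studied linear programs (LPs) over the ordered field of rational functions. In zero-sum games, Miltersen and Sørensen [2010] found QPEs, and Farina and Gatti [2017] found EFPEs, in polynomial time. Farina, Gatti and Sandholm [2018] unified these results through *trembling linear programs (TLPs)*. They proved that a limit solution can be found in polynomial time, provided that a polynomial of degree $d$ takes $\Omega(d)$ space in the input. Later work studies related LPs with polynomial coefficients [Bresler et al., 2022] and stronger refinements [Ganzfried, 2026].

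The assumption on the degree is essential to their method. The method substitutes a small number for $\epsilon$, and then $\epsilon^d$ has $\Omega(d)$ bits. The recent strongly polynomial LP algorithms [OpenAI, 2026; Li et al., 2026] bound the number of arithmetic operations on such numbers, but the numbers remain exponentially long.

Binary exponents have been studied in tropical linear programming, where they encode mean-payoff games [Schewe, 2009; Allamigeon et al., 2015]. The tropical simplex method of Allamigeon et al. works with leading terms of minors. It needs the whole matrix to be tropically generic, which the payoff and flow constraints of a game generally are not.

### 1.2 Our contributions

We allow exponents written in binary. Theorem 5 solves every TLP in time polynomial in its encoding length and its *cancellation* $\delta$. Densely encoded TLPs have $\delta=0$, so this contains the polynomial-time guarantee of Farina et al. [2018]. We also have $\delta=0$ for arbitrary exponents with almost all coefficients, and for arbitrary coefficients with exponents in general position. In these cases the dependence on the degree drops from $\mathrm{poly}(d)$ to $\mathrm{poly}(\log d)$. For games, this gives exact EFPEs for prescribed orders of magnitude of all mistakes (Theorem 14).

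We do not obtain polynomial time on every input. Theorem 7 shows that doing so is equivalent to a problem about one determinant, which contains symbolic determinant identity testing.

We use two existing algorithms. One is the price search of OpenAI [2026], which builds on Soleymani and Farina [2026]. The idea of treating prices as reciprocal primal and dual scalings, examined through minors, also comes from OpenAI's algorithm for LP feasibility. The other is valuated matroid intersection, used as in Murota's theory of mixed polynomial matrices [Murota, 1996, 2000].

The usual reduction from optimization to feasibility does not connect these two tools. It writes down the primal and the dual together, so every tremble occurs twice, whereas the mixed-matrix argument needs independent occurrences. Our main technical step (Lemma 11) steers the search to an optimal basis using only minors of the original data.

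## 2 Extensive-form games and Nash equilibria

We consider two-player zero-sum games with perfect recall and rational data, in *sequence form* [von Stengel, 1996]. A strategy of player $i$ is a *realization plan* $\mathbf r_i\ge\mathbf 0$, indexed by her action sequences. It satisfies $\mathbf F_i\mathbf r_i=\mathbf f_i$, where $\mathbf F_i$ has full row rank. After sequence $q$ she plays action $a$ with probability $r_i(qa)/r_i(q)$. Her payoff is $\mathbf r_i^\top\mathbf U_i\mathbf r_{-i}$, where $-i$ is her opponent. The NEs are the pairs of max-min strategies.

## 3 Trembling-hand refinements

Give every action $a$ a tremble $\beta_a(\epsilon)$ that is positive for small $\epsilon>0$ and tends to zero. Actions at different information sets count as different. In the perturbed game $\Gamma(\epsilon)$, action $a$ must have probability at least $\beta_a(\epsilon)$. Every limit point, in behavioral strategies, of NEs of $\Gamma(\epsilon)$ as $\epsilon\downarrow0$ is an EFPE.

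Write the constraints $r_i(\varnothing)\ge0$ and $r_i(qa)-\beta_a r_i(q)\ge0$ as $\mathbf R_i\mathbf r_i\ge\mathbf 0$. The matrix $\mathbf R_i$ is unit triangular. We use the formulation of Farina and Gatti [2017], but do not invert $\mathbf R_i$.

**Proposition 1.** *For small $\epsilon>0$, the max-min strategies of player $i$ in $\Gamma(\epsilon)$ are the $\mathbf r$-parts of the optimal solutions of*

$$
\begin{aligned}
\max\quad&\mathbf f_{-i}^\top(\mathbf v^+-\mathbf v^-)\\
\text{s.t.}\quad&\mathbf F_i\mathbf r=\mathbf f_i,\qquad \mathbf R_i\mathbf r-\tilde{\mathbf r}=\mathbf 0,\\
&\mathbf F_{-i}^\top(\mathbf v^+-\mathbf v^-)+\mathbf R_{-i}^\top\mathbf y-\mathbf U_i^\top\mathbf r=\mathbf 0,\\
&\mathbf r,\tilde{\mathbf r},\mathbf v^+,\mathbf v^-,\mathbf y\ge\mathbf 0.
\end{aligned}\tag{1}
$$

*The constraint matrix has full row rank, and each tremble occurs in exactly one entry.*

Some equilibria can be reached only with large degrees.

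**Proposition 2.** *For every $N$ there are a zero-sum game with $O(N)$ nodes, whose actions are divided into levels $1,\dots,N$, and a pure profile $\sigma$ with these properties.*

*(a) Suppose that each tremble at level $j$ is $\Theta(\epsilon^{w})$ for some real $w\in[3^j,3^j+1]$. Then the NEs of $\Gamma(\epsilon)$ converge to $\sigma$, so $\sigma$ is an EFPE.*

*(b) If the trembles are polynomials and $\sigma$ is a limit point of NEs of $\Gamma(\epsilon)$, then some tremble has degree at least $2^{N-1}$.*

## 4 Sparse trembling linear programs and their limit solutions

A TLP is a family

$$P(\epsilon):\qquad\max\ \mathbf c(\epsilon)^\top\mathbf x\quad\text{s.t.}\quad\mathbf A(\epsilon)\mathbf x=\mathbf b(\epsilon),\quad\mathbf x\ge\mathbf 0$$

with entries in $\mathbb Q[\epsilon]$. We assume that $\mathbf A$ is $m\times n$ of rank $m\ge1$ over $\mathbb Q(\epsilon)$, and that $P(\epsilon)$ has an optimal solution for all small $\epsilon>0$. A *limit solution* is a limit point of optimal solutions as $\epsilon\downarrow0$. We call the TLP *bounded* if the feasible set of $P(0)$ is nonempty and bounded, as Farina et al. [2018] require.

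Every nonzero $f\in\mathbb Q(\epsilon)$ equals $\gamma\epsilon^{w}(1+o(1))$ as $\epsilon\downarrow0$, for unique $\gamma\ne0$ and $w$. We call $\gamma\epsilon^w$ its *leading term* and $\operatorname{ord}f=w$ its *order*. Zero has leading term $0$ and order $\infty$. Declaring $f>0$ when $\gamma>0$ makes $\mathbb Q(\epsilon)$ an ordered field.

A *basis* is a set $\mathcal B$ of $m$ columns such that $\mathbf A_{\mathcal B}$ is invertible over $\mathbb Q(\epsilon)$. Let $\mathcal N$ be its complement. Its *tableau* $\mathbf T$ and *optimality certificate* $\mathbf t\in\mathbb Q(\epsilon)^n$ are given by

$$\mathbf T=\mathbf A_{\mathcal B}^{-1}\mathbf A_{\mathcal N},\qquad\mathbf t_{\mathcal B}=\mathbf A_{\mathcal B}^{-1}\mathbf b,\qquad\mathbf t_{\mathcal N}=\mathbf T^\top\mathbf c_{\mathcal B}-\mathbf c_{\mathcal N}.$$

The basis is *stable* if it is optimal for all small $\epsilon>0$, that is, if $\mathbf t\ge\mathbf 0$. In a bounded TLP, the basic solution of a stable basis converges to a limit solution [Farina et al., 2018, Theorem 5]. The limit can be read from the leading terms of $\mathbf t_{\mathcal B}$.

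**Definition 3** (Sparse TLP). *A* sparse TLP *is a TLP whose data matrix is given as*

$$\mathbf H=\begin{pmatrix}\mathbf A&\mathbf b\\\mathbf c^\top&0\end{pmatrix}=\mathbf H_0(\epsilon)+\sum_{j=1}^k\gamma_j\epsilon^{w_j}\mathbf E_j .$$

*The entries of $\mathbf H_0$ are given by full coefficient lists. Each $\gamma_j$ is a nonzero rational, each $w_j\ge0$ is an integer written in binary, and each $\mathbf E_j$ has one entry equal to $1$ and all others zero.*

Let $L$ be the encoding length. Let $d=\max\{1,\deg\mathbf H_0,w_1,\dots,w_k\}$ and $D=(m+1)d$. For a square submatrix $\mathbf M$ of $\mathbf H$, multilinearity gives

$$\det\mathbf M=\sum_{S\subseteq[k]}f_S(\epsilon)\prod_{j\in S}\gamma_j\epsilon^{w_j}.\tag{2}$$

Each $f_S$ is zero or, up to sign, a minor of $\mathbf H_0$, where the empty minor is $1$. Every nonzero summand has $|S|\le m+1$ and degree at most $D$. We write $w(S)=\sum_{j\in S}w_j$.

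**Definition 4** (Cancellation). *Let $g(\mathbf M)=\min_S\{\operatorname{ord}f_S+w(S)\}$. Put $\delta(\mathbf M)=\min\{\operatorname{ord}\det\mathbf M,D\}-g(\mathbf M)$ if $g(\mathbf M)$ is finite, and $\delta(\mathbf M)=0$ otherwise. The* cancellation *$\delta$ of the TLP is the maximum of $\delta(\mathbf M)$ over all square submatrices of $\mathbf H$.*

We always have $0\le\delta\le D$. Cancellation within the minors of $\mathbf H_0$ is not counted, so $\delta=0$ is compatible with an arbitrarily degenerate unperturbed program. Our main result follows. Proofs are collected in Appendix A.

**Theorem 5.** *A deterministic algorithm finds a stable basis of any sparse TLP, and the leading terms of its basic solution, in time polynomial in $L$ and $\delta$. For a bounded TLP it therefore finds an exact limit solution. The algorithm does not need to know $\delta$.*

**Corollary 6.** *These outputs can be computed in time polynomial in $L$ in each of the following cases.*

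1. *The TLP is densely encoded, that is, $k=0$.*
2. *$|w(S)-w(S')|>(m+1)\deg\mathbf H_0$ for all distinct $S,S'\subseteq[k]$. For constant $\mathbf H_0$, this says that the subset sums are distinct.*
3. *The $\gamma_j$ are drawn independently and uniformly from sets of at least $(m+1)2^{m+n+2+\ell}$ nonzero rationals. Here $\mathbf H_0$ and the exponents are arbitrary, and the claim excludes an event of probability at most $2^{-\ell}$.*
4. *All $k$ monomials lie in $\mathbf b$ and $\mathbf c$, as the trembles do in QPE formulations.*

For all inputs, we identify the complexity of the problem exactly.

**Theorem 7.** *The following problems are equivalent under deterministic polynomial-time Turing reductions:*

*(a) find a limit solution of a bounded sparse TLP;*

*(b) find the leading term of the determinant of a matrix over $\mathbb Q[\epsilon]$ whose entries are lists of monomials with binary exponents.*

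Consider an $r\times r$ matrix of linear forms in $z_1,z_2,\dots$. The Kronecker substitution $z_j=\epsilon^{(r+1)^{j-1}}$ preserves whether its determinant is zero. Removing $\delta$ from Theorem 5 would therefore derandomize symbolic determinant identity testing, which would imply circuit lower bounds [Kabanets and Impagliazzo, 2004].

## 5 An algorithm for finding a sparse TLP limit solution

The algorithm searches over orders of magnitude of the variables. We first remove degeneracy by the lexicographic perturbation of Charnes [1952]. Put

$$\Delta=2D+1,\qquad\Omega=n\Delta+D,\qquad\boldsymbol\pi=(\epsilon^{\Delta},\epsilon^{2\Delta},\dots,\epsilon^{n\Delta})^\top.$$

Let $P'$ have data $(\mathbf A,\ \mathbf b+\mathbf A\boldsymbol\pi,\ \mathbf c-\boldsymbol\pi)$. We write $\mathbf t'$ for the certificate of a basis in $P'$.

**Lemma 8.** *(a) For every basis, all entries of $\mathbf t'$ are nonzero and have order in $[-\Omega,\Omega]$. The leading terms of $\mathbf T$, $\mathbf t$ and $\mathbf t'$ can be computed in polynomial time from those of $O(mn)$ minors of $\mathbf H$.*

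*(b) $P'$ has a stable basis, and every such basis is stable for $P$.*

For the analysis, fix a stable basis $\mathcal B^*$ of $P'$, with primal solution $\mathbf x^*$ and dual slacks $\mathbf s^*$. By Lemma 8, exactly one of $x_j^*$ and $s_j^*$ is positive for each $j$. Define

$$(h_j^*,o_j)=\begin{cases}(+1,\ \operatorname{ord}x_j^*)&j\in\mathcal B^*,\\(-1,\ \operatorname{ord}s_j^*)&j\notin\mathcal B^*.\end{cases}$$

We recover $\mathbf h^*$ with the following special case of OpenAI's price search. A full statement and proof appear in Lu et al. [2026, Theorem 3].

**Theorem 9** (OpenAI [2026]). *There is a deterministic algorithm that, given integers $n,R\ge1$, adaptively queries prices $\mathbf p\in\mathbb Q^n$, receives labels $\mathbf h(\mathbf p)\in\{\pm1\}^n$, and returns $\bar{\mathbf p}\in\mathbb Q^n$. Its bit complexity, including the queries, is polynomial in $n$ and $\log(R+1)$. Let $\mathbf h^*\in\{\pm1\}^n$, and let $\alpha_1,\dots,\alpha_n$ be integers in $[-R,R]$. Suppose that at every query, $h_j(\mathbf p)=h_j^*$ for all $j$ that maximize $\alpha_j-h_j^*p_j$. Then $h_j^*\bar p_j\ge\alpha_j$ for all $j$.*

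We will take $\alpha_j=\Omega+1-o_j$. Thus we need labels that are correct wherever $o_j+h_j^*p_j$ is smallest. These are the dominant coordinates of the unknown solution after the rescaling $x_j\mapsto\epsilon^{p_j}x_j$, $s_j\mapsto\epsilon^{-p_j}s_j$. To allow rational prices we work in $\mathbb Q(\epsilon^{1/r})$, where $r$ is their common denominator.

### 5.1 Oracle for labels

Call a basis *balanced* for $\mathbf p$ if $\operatorname{ord}(\epsilon^{p_i-p_j}T_{ij})\ge0$ for all $i\in\mathcal B$ and $j\in\mathcal N$. A balanced basis need not be feasible.

**Lemma 10.** *A balanced basis can be found in polynomial time from the orders of at most $mn$ minors of $\mathbf A$.*

Fix a balanced basis. Let $\mathbf G$ be the skew-symmetric $n\times n$ matrix with $G_{ij}=-T_{ij}$ and $G_{ji}=T_{ij}$ for $i\in\mathcal B$, $j\in\mathcal N$, and zeros elsewhere. Let $\boldsymbol\Lambda$ be diagonal, with entry $\epsilon^{p_j}$ for $j\in\mathcal B$ and $\epsilon^{-p_j}$ for $j\in\mathcal N$. Let $\lambda$ be the least order of an entry of $\boldsymbol\Lambda\mathbf t'$. The limits

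$$\mathbf G^\circ=\lim_{\epsilon\downarrow0}\boldsymbol\Lambda\mathbf G\boldsymbol\Lambda,\qquad\mathbf t^\circ=\lim_{\epsilon\downarrow0}\epsilon^{-\lambda}\boldsymbol\Lambda\mathbf t'\ne\mathbf 0$$

exist and depend only on the leading terms of $\mathbf T$ and $\mathbf t'$. The oracle solves the following ordinary rational LP in $\mathbf u,\mathbf z$ and a free scalar $\theta$:

$$\mathbf u=\theta\,\mathbf t^\circ+\mathbf G^\circ\mathbf z,\qquad(\mathbf t^\circ)^\top\mathbf z=0,\qquad\mathbf u,\mathbf z\ge\mathbf 0,\qquad\mathbf u+\mathbf z\ge\mathbf 1.\tag{3}$$

It sets $h_j(\mathbf p)=+1$ if $j\in\mathcal B$ and $u_j>0$, or if $j\in\mathcal N$ and $z_j>0$. Otherwise it sets $h_j(\mathbf p)=-1$.

**Lemma 11.** *System (3) is feasible. Every solution gives $h_j(\mathbf p)=h_j^*$ for all $j$ that minimize $o_j+h_j^*p_j$.*

The full algorithm runs the search of Theorem 9 with $R=2\Omega+1$ and these labels. It returns $\{j:\bar p_j>0\}$.

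**Proposition 12.** *Given an oracle for the leading terms of minors of $\mathbf H$, this algorithm finds a stable basis of $P$ and the leading terms of its basic solution in time polynomial in $L$.*

### 5.2 Oracle for leading terms

The sum (2) can have exponentially many terms. We find one of least order by valuated matroid intersection. A dual solution to that problem lets us factor this term out, leaving a determinant of power series. We expand it until a nonzero coefficient appears.

**Lemma 13.** *For every square submatrix $\mathbf M$ of $\mathbf H$, the leading term of $\det\mathbf M$ can be computed deterministically in time polynomial in $L$ and $\delta(\mathbf M)$.*

## 6 Application to games

Each tremble occurs only once in (1). An arbitrarily small change to the trembles can therefore remove all cancellation, with no change to the game.

**Theorem 14.** *Consider a two-player zero-sum game with perfect recall, a positive integer $w_a$ in binary for each action, and an integer $\ell\ge1$. An EFPE that is a limit of NEs of $\Gamma(\epsilon)$ can be computed exactly, in time polynomial in the input length and $\ell$, for each of the following trembles.*

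*(a) $\beta_a=\epsilon^{w_a}$, deterministically, if the $w_a$ have distinct subset sums.*

*(b) $\beta_a=\epsilon^{w_a'}$ for explicit rationals $w'_a\in[w_a,w_a+2^{-\ell}]$, deterministically, for arbitrary $w_a$.*

*(c) $\beta_a=\gamma_a\epsilon^{w_a}$ for random $\gamma_a\in[1,1+2^{-\ell}]$, for arbitrary $w_a$. The output is always correct, and the time bound holds with probability at least $1-2^{-\ell}$.*

Part (a) covers every ranking of mistakes of the kind described in the introduction. In the games of Proposition 2, with $w_a=3^j$ at level $j$, parts (b) and (c) return $\sigma$. Densely encoded trembles that reach $\sigma$ have exponential length.

## 7 Conclusions

We showed that solving a TLP is no harder than computing leading terms of its minors. When the cancellation is polynomially bounded, this gives an algorithm that is polynomial in the logarithm of the degree. The result is theoretical. The price search has a large exponent, and we claim no speedup for uniform trembles. We leave open whether randomization gives polynomial time for every fixed sparse TLP. By Theorem 7, this is a question about determinants alone.

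## A Proofs

### A.1 Trembling-hand refinements

**Proof of Proposition 1.** The condition $\mathbf R_i\mathbf r\ge\mathbf 0$ implies $\mathbf r\ge\mathbf 0$. For small $\epsilon$, both perturbed strategy sets are nonempty polytopes. Against $\mathbf r$, the opponent minimizes $\mathbf r^\top\mathbf U_i\mathbf r'$ subject to $\mathbf F_{-i}\mathbf r'=\mathbf f_{-i}$ and $\mathbf R_{-i}\mathbf r'\ge\mathbf 0$. The dual maximizes $\mathbf f_{-i}^\top\mathbf v$ subject to $\mathbf F_{-i}^\top\mathbf v+\mathbf R_{-i}^\top\mathbf y=\mathbf U_i^\top\mathbf r$ and $\mathbf y\ge\mathbf 0$. Maximizing over $\mathbf r$ as well gives (1).

Consider a linear dependence among the rows. The $\tilde{\mathbf r}$-columns force the multipliers of the second block to vanish, and the $\mathbf y$-columns do the same for the third block. The remaining multipliers vanish because $\mathbf F_i$ has full row rank. Finally, each tremble occurs once in $\mathbf R_i$ or $\mathbf R_{-i}$. ∎

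**Proof of Proposition 2.** We make the incentives enforce repeated squaring, a device used for other purposes by Etessami et al. [2014].

*The game.* Player 1 owns the odd levels and player 2 the even ones. A level has at most two rounds. In each round the owner chooses *quit* or *go*, and after *go* she chooses *stop* or *slip*. A slip in the first round starts the second round. Every other outcome ends the level. The profile $\sigma$ always chooses *go* and *stop*.

Chance selects uniformly among $2N$ scenarios, two for each $j$.

- In the first, level $j$ is played, and its owner pays $2$ for each slip.
- In the second, levels $j-1$ and $j$ are played. The owner of level $j$ pays $1$ if she quits and her opponent slips twice. For $j=1$, only level $1$ is played, and quitting costs $1$.

A player observes only her own level and her own moves. This is a zero-sum game with perfect recall and $O(N)$ nodes.

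*Incentives.* Let $\rho_j$ be the probability of two slips when level $j$ is played, and let $\rho_0=1$. Multiply expected costs by $2N$ and fix the opponent's strategy. Up to a constant, a player's cost is then a sum over her levels. At level $j$, quitting costs $\rho_{j-1}$, stopping costs $0$, and the first slip costs $2$. The second slip costs $2$ minus the probability of quitting at level $j+1$, taken to be $0$ for $j=N$. Its cost is therefore between $1$ and $2$.

In an NE of $\Gamma(\epsilon)$ every information set is reached, so a strictly worse action has exactly its minimum probability. Hence the slips at level $j$ have probabilities equal to their trembles, say $\beta_j$ and $\beta_j'$. In a round whose slip has tremble $\beta$, the continuation cost of *go* lies in $[\beta,4\beta]$.

(a) We show by induction on $j$ that *go* is strictly better than *quit* in both rounds, for all small $\epsilon$. This holds for $j=1$ because $\rho_0=1$. If it holds for $j-1$, then $\rho_{j-1}=\Theta(\beta_{j-1}\beta_{j-1}')$. The exponent of this product is at most $2(3^{j-1}+1)<3^j$. Since *go* costs $O(\epsilon^{3^j})$ at level $j$, the claim follows. Thus all NEs converge to $\sigma$.

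(b) Along a sequence of NEs converging to $\sigma$, *go* eventually has more than its minimum probability. It is then a best reply. For $j\ge2$ this gives

$$\max\{\beta_j,\beta_j'\}\le\rho_{j-1}\le\beta_{j-1}\beta_{j-1}'.$$

So $\min\{\operatorname{ord}\beta_j,\operatorname{ord}\beta_j'\}$ at least doubles from each level to the next. It is at least $1$ at level $1$. ∎

### A.2 Label oracle

**Proof of Lemma 8.** (a) By Cramer's rule, the entries of $\mathbf T$ and $\mathbf t_{\mathcal B}$ are, up to sign, ratios of minors of $\mathbf H$. For $j\in\mathcal N$, the Schur complement formula gives

$$t_j=-\det\begin{pmatrix}\mathbf A_{\mathcal B}&\mathbf A_j\\\mathbf c_{\mathcal B}^\top&c_j\end{pmatrix}\Big/\det\mathbf A_{\mathcal B}.$$

This yields the leading terms of $\mathbf T$ and $\mathbf t$. It also shows that their nonzero entries have order in $[-D,D]$. Next,

$$\mathbf t'_{\mathcal B}=\mathbf t_{\mathcal B}+\boldsymbol\pi_{\mathcal B}+\mathbf T\boldsymbol\pi_{\mathcal N},\qquad\mathbf t'_{\mathcal N}=\mathbf t_{\mathcal N}+\boldsymbol\pi_{\mathcal N}-\mathbf T^\top\boldsymbol\pi_{\mathcal B}.$$

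Thus $t_i'=\sum_{j=0}^n\phi_j\epsilon^{j\Delta}$, where $\phi_0=t_i$ and $\phi_i=1$. Every other $\phi_j$ is zero or, up to sign, an entry of $\mathbf T$. Since $\Delta>2D$, the orders of the nonzero summands strictly increase with $j$. The first nonzero summand therefore supplies the leading term of $t_i'$, and its order lies in $[-D,n\Delta+D]$.

(b) For every small $\epsilon>0$, the LP $P(\epsilon)$ has an optimal basis. Some basis is optimal along a sequence tending to zero. It is stable because rational functions have constant sign just to the right of zero. Let $\mathbf x$ and $\mathbf s$ be its primal solution and dual slacks.

Then $\mathbf x+\boldsymbol\pi$ and $\mathbf s+\boldsymbol\pi$ are primal and dual feasible for $P'$. Hence $P'(\epsilon)$ has an optimum for all small $\epsilon>0$, and the same argument gives a stable basis of $P'$. By the proof of (a), $t_i<0$ implies $t_i'<0$. Every stable basis of $P'$ is therefore stable for $P$. ∎

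**Proof of Lemma 10.** Let $\hat{\mathbf A}=\mathbf A\operatorname{diag}(\epsilon^{-p_j})$. For $i=1,\dots,m$, choose a new column $j_i$ that minimizes

$$\operatorname{ord}\det\mathbf A[1,\dots,i;\ j_1,\dots,j_{i-1},j]-p_j$$

over $j$. Consider Gaussian elimination on $\hat{\mathbf A}$ with these pivots. After the first $i-1$ pivots, the entry of row $i$ in column $j$ is

$$\frac{\det\hat{\mathbf A}[1,\dots,i;\ j_1,\dots,j_{i-1},j]}{\det\hat{\mathbf A}[1,\dots,i-1;\ j_1,\dots,j_{i-1}]}.$$

This row is nonzero because $\mathbf A$ has full row rank. The column $j_i$ selects an entry of least order in it.

Divide each row by its pivot, and let $\mathcal B=\{j_1,\dots,j_m\}$. We obtain a matrix $\mathbf C$, row-equivalent to $\hat{\mathbf A}$, whose entries have nonnegative order and for which $\mathbf C_{\mathcal B}$ is unit triangular. Hence all entries of $\mathbf C_{\mathcal B}^{-1}\mathbf C=\hat{\mathbf A}_{\mathcal B}^{-1}\hat{\mathbf A}$ have nonnegative order. For $i\in\mathcal B$ and $j\in\mathcal N$, the entry is $\epsilon^{p_i-p_j}T_{ij}$. The elimination is needed only for this analysis. ∎

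**Proof of Lemma 11.** *Feasibility.* Let $V\subseteq\mathbb R^{2n}$ consist of the pairs $(\mathbf u,\mathbf z)$ that satisfy the two equations in (3) for some $\theta$. Since $\mathbf t^\circ\ne\mathbf 0$, we have $\dim V=(n-1)+1=n$. The equation $(\mathbf t^\circ)^\top\mathbf z=0$ and the skew-symmetry of $\mathbf G^\circ$ give

$$\mathbf u^\top\mathbf z'+\mathbf z^\top\mathbf u'=0\qquad\text{for all }(\mathbf u,\mathbf z),(\mathbf u',\mathbf z')\in V.\tag{4}$$

Comparing dimensions, $V^\perp=\{(\mathbf z',\mathbf u'):(\mathbf u',\mathbf z')\in V\}$.

Tucker's theorem [1956] states that any real subspace and its orthogonal complement contain nonnegative vectors whose sum is strictly positive. So $V$ contains nonnegative pairs $(\mathbf u,\mathbf z)$ and $(\mathbf u',\mathbf z')$ with $\mathbf u+\mathbf z'>\mathbf 0$. A large multiple of $(\mathbf u+\mathbf u',\mathbf z+\mathbf z')$ satisfies (3).

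*The dominant part of the optimum lies in $V$.* Arrange the optimal solution of $P'$ according to the balanced basis:

$$\mathbf u^*=(\mathbf x^*_{\mathcal B},\mathbf s^*_{\mathcal N}),\qquad\mathbf z^*=(\mathbf s^*_{\mathcal B},\mathbf x^*_{\mathcal N}).$$

The primal and dual equations of $P'$ read $\mathbf x^*_{\mathcal B}=\mathbf t'_{\mathcal B}-\mathbf T\mathbf x^*_{\mathcal N}$ and $\mathbf s^*_{\mathcal N}=\mathbf t'_{\mathcal N}+\mathbf T^\top\mathbf s^*_{\mathcal B}$. That is, $\mathbf u^*=\mathbf t'+\mathbf G\mathbf z^*$. Complementary slackness gives $(\mathbf u^*)^\top\mathbf z^*=0$. As $\mathbf G$ is skew-symmetric, $(\mathbf t')^\top\mathbf z^*=0$.

Put $\hat{\mathbf u}=\boldsymbol\Lambda\mathbf u^*$ and $\hat{\mathbf z}=\boldsymbol\Lambda^{-1}\mathbf z^*$. Then

$$\hat{\mathbf u}=\boldsymbol\Lambda\mathbf t'+(\boldsymbol\Lambda\mathbf G\boldsymbol\Lambda)\hat{\mathbf z},\qquad(\boldsymbol\Lambda\mathbf t')^\top\hat{\mathbf z}=0.\tag{5}$$

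The entries $\hat u_j$ and $\hat z_j$ are $\epsilon^{p_j}x_j^*$ and $\epsilon^{-p_j}s_j^*$, in some order. One is zero. The other is positive and has order $o_j+h_j^*p_j$. Let $\mu$ be the least of these orders, and define

$$(\mathbf u^\circ,\mathbf z^\circ)=\lim_{\epsilon\downarrow0}\epsilon^{-\mu}(\hat{\mathbf u},\hat{\mathbf z})\ge\mathbf 0.$$

The entries of $\boldsymbol\Lambda\mathbf G\boldsymbol\Lambda$ have nonnegative order, so the first equation of (5) implies $\lambda\ge\mu$. Multiply that equation by $\epsilon^{-\mu}$ and the second by $\epsilon^{-\lambda-\mu}$, and take limits. We get

$$\mathbf u^\circ=\theta^\circ\mathbf t^\circ+\mathbf G^\circ\mathbf z^\circ,\qquad(\mathbf t^\circ)^\top\mathbf z^\circ=0,$$

where $\theta^\circ=1$ if $\lambda=\mu$ and $\theta^\circ=0$ otherwise. Thus $(\mathbf u^\circ,\mathbf z^\circ)\in V$.

*Correctness of the labels.* Let $(\mathbf u,\mathbf z)$ solve (3). By (4), $\mathbf u^\top\mathbf z^\circ+\mathbf z^\top\mathbf u^\circ=0$. All summands are nonnegative, so each is zero.

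Let $j$ attain $\mu$. If $u_j^*>0$, then $u_j^\circ>0$, which forces $z_j=0$ and $u_j\ge1$. If $z_j^*>0$, then in the same way $u_j=0$ and $z_j\ge1$. So $(u_j,z_j)$ and $(u_j^*,z_j^*)$ are positive in the same position. By the definition of the labels, $h_j(\mathbf p)=+1$ exactly when $x_j^*>0$. ∎

**Proof of Proposition 12.** The integers $\alpha_j=\Omega+1-o_j$ lie in $[1,R]$ by Lemma 8. An index maximizes $\alpha_j-h_j^*p_j$ exactly when it minimizes $o_j+h_j^*p_j$. By Lemma 11, the hypothesis of Theorem 9 holds at every query. Hence $h_j^*\bar p_j\ge1$ for all $j$, and the algorithm returns $\mathcal B^*$. By Lemma 8, this basis is stable for $P$, and we can compute the leading terms of its basic solution in $P$.

It remains to bound the running time. We have $\log R=O(\log(nd+1))$, so the search and its prices have polynomial bit complexity. Clear denominators in $\mathbf H$. The sum of the absolute values of the coefficients of a minor is at most the product of the corresponding sums for its rows. So leading coefficients have polynomial length, and finite orders of minors are at most $D$. Each query therefore uses $O(mn)$ oracle calls and one rational LP (3) of polynomial size. ∎

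### A.3 Leading-term oracle

For an $r\times N$ matrix $\mathbf X$ over $\mathbb Q(\epsilon)$ and a set $J$ of $r$ columns, let $\omega_X(J)=\operatorname{ord}\det\mathbf X_J$. We use the following case of valuated matroid intersection.

**Theorem 15** (Murota [1996]). *Let $\mathbf X$ and $\mathbf Y$ be $r\times N$ matrices of rank $r$. Given a column basis of each and evaluation oracles for $\omega_X$ and $\omega_Y$, one can in polynomial time minimize $\omega_X+\omega_Y$ or detect that it is always infinite. If $J$ attains a finite minimum, there is $\mathbf v\in\mathbb R^N$ such that $J$ minimizes both $\omega_X(\cdot)+v(\cdot)$ and $\omega_Y(\cdot)-v(\cdot)$, where $v(J)=\sum_{j\in J}v_j$.*

**Proof of Lemma 13.** Let $\mathbf M$ be $r\times r$, with dense part $\mathbf M_0$. Start with $\mathbf X=\mathbf M_0$ and $\mathbf Y=\mathbf I$. For each monomial $\gamma_j\epsilon^{w_j}$ at position $(a,b)$ of $\mathbf M$, append the unit column $\mathbf e_a$ to $\mathbf X$ and the column $\gamma_j\epsilon^{w_j}\mathbf e_b$ to $\mathbf Y$. Then $\mathbf M=\mathbf X\mathbf Y^\top$, and the Cauchy–Binet formula gives

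$$\det\mathbf M=\sum_J\det\mathbf X_J\det\mathbf Y_J.$$

If $\det\mathbf Y_J\ne0$, then $J$ contains exactly one multiple of each unit vector in $\mathbf Y$. Such a $J$ is determined by the set $S$ of appended columns it contains, and $\det\mathbf Y_J=\pm\prod_{j\in S}\gamma_j\epsilon^{w_j}$. This expansion therefore agrees with (2) term by term. In particular, $g:=g(\mathbf M)=\min(\omega_X+\omega_Y)$.

The matrix $\mathbf X$ is densely encoded, so we can compute its rank, a column basis and any minor in polynomial time. The minors of $\mathbf Y$ are explicit monomials or zero. If $\mathbf X$ has rank below $r$, or Theorem 15 reports $g=\infty$, then $\det\mathbf M=0$.

Otherwise let $J$ be a minimizer. By Theorem 15, the inequalities

$$\omega_X(J-i+j)+v_j-v_i\ge\omega_X(J),\qquad\omega_Y(J-i+j)-v_j+v_i\ge\omega_Y(J)$$

for $i\in J$ and $j\notin J$ have a solution. Those with finite data are difference constraints with integer constants. The Bellman–Ford algorithm finds an integer solution $\mathbf v$ of polynomial length. Define

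$$\hat{\mathbf X}=\mathbf X\operatorname{diag}(\epsilon^{v_j}),\quad\hat{\mathbf Y}=\mathbf Y\operatorname{diag}(\epsilon^{-v_j}),\quad\mathbf X'=\hat{\mathbf X}_J^{-1}\hat{\mathbf X},\quad\mathbf Y'=\hat{\mathbf Y}_J^{-1}\hat{\mathbf Y}.$$

By Cramer's rule and the inequalities, all entries of $\mathbf X'$ and $\mathbf Y'$ have nonnegative order. Since $\hat{\mathbf X}\hat{\mathbf Y}^\top=\mathbf M$,

$$\det\mathbf M=\det\mathbf X_J\,\det\mathbf Y_J\,\det(\mathbf X'\mathbf Y'^\top).\tag{6}$$

Each nonzero entry of $\mathbf X'$ is a known power of $\epsilon$ times a ratio of densely encoded polynomials. Each nonzero entry of $\mathbf Y'$ is a monomial. Power-series division computes these entries modulo $\epsilon^{e+1}$ in time polynomial in $L$ and $e$. The same bound then holds for $\det(\mathbf X'\mathbf Y'^\top)$ modulo $\epsilon^{e+1}$.

Try $e=0,1,\dots,D-g$, and stop at the first nonzero result. Equation (6) then gives the leading term. If all results vanish, then $\operatorname{ord}\det\mathbf M>D$, so $\det\mathbf M=0$. In both cases the last value tried is $e=\delta(\mathbf M)$. ∎

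### A.4 Sparse trembling linear programs

**Proof of Theorem 5.** Answer the oracle calls of Proposition 12 by Lemma 13. Every call concerns a square submatrix of $\mathbf H$ itself, so $\delta(\mathbf M)\le\delta$. ∎

**Proof of Corollary 6.** In case 1, the sum (2) has one term, so $\delta=0$.

In case 2, every nonzero $f_S$ has order between $0$ and $(m+1)\deg\mathbf H_0$. The nonzero summands of (2) therefore have distinct orders, and $\delta=0$.

In case 3, $g(\mathbf M)$ does not depend on the $\gamma_j$. When it is finite, the coefficient of $\epsilon^{g(\mathbf M)}$ in (2) is a polynomial in the $\gamma_j$ of degree at most $m+1$. This polynomial is nonzero, because different sets $S$ give different monomials. By the Schwartz–Zippel lemma, it vanishes with probability at most $2^{-(m+n+2+\ell)}$. There are at most $2^{m+n+2}$ submatrices, so $\delta=0$ with probability at least $1-2^{-\ell}$.

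In case 4, expand a minor along the last row and column of $\mathbf H$, if it contains them. This gives polynomially many products, each of a densely encoded minor of $\mathbf A$ and at most two sparse entries. We can list and collect all their monomials in polynomial time. Now apply Proposition 12. ∎

**Proof of Theorem 7.** Proposition 12 reduces (a) to (b). For the converse, let $\mathbf M$ be the given matrix. After clearing denominators, we may assume that it has integer coefficients. We first show how to find the sign of

$$f=\det\mathbf M-\gamma\epsilon^e,\qquad\gamma\in\mathbb Z+\tfrac12,\quad e\in\mathbb Z_{\ge0}.$$

Since $\gamma$ is not an integer, $f\ne0$.

Mahajan and Vinay [1997] construct in polynomial time an acyclic graph whose edges are labelled by entries of $\mathbf M$ or by $\pm1$, with the following property. The sum, over all source–sink paths, of the product of the labels is $\det\mathbf M$. Number the vertices topologically from the source $1$ to the sink $N$. Add an edge from $1$ to $N$ with label $-\gamma\epsilon^e$. Let $\psi_{ij}$ be the total label from $i$ to $j$, and consider

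$$\max\ y_N\quad\text{s.t.}\quad0\le y_1\le1,\qquad y_j=\sum_{i<j}\psi_{ij}y_i\quad(2\le j\le N).$$

The constraints imply $y_N=fy_1$. Let $\Psi$ be the sum of the absolute values of all coefficients of all labels, and let $C=(1+\Psi)^N$. By induction, $|y_j|\le C$ for $\epsilon\in[0,1]$.

Use $y_1$, $1-y_1$ and $y_j+C$ for $j\ge2$ as nonnegative variables. This gives a sparse TLP of polynomial size and full row rank. Its feasible set is a segment for each $\epsilon\in[0,1]$, so it is bounded. Its limit solution has $y_1=1$ if $f>0$ and $y_1=0$ if $f<0$.

Now $\operatorname{ord}\det\mathbf M\le e$ holds exactly when $\det\mathbf M>\epsilon^e/2$ or $\det\mathbf M<-\epsilon^e/2$. Binary search on $e$, up to the degree bound, finds the order or shows that the determinant is zero. Binary search on $\gamma$ then finds the leading coefficient, which is an integer of polynomial length. ∎

### A.5 Application to games

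**Proof of Theorem 14.** For monomial trembles with integer exponents, (1) is a sparse TLP. It has constant $\mathbf H_0$ and one monomial $-\beta_a$ per action. Solve it for each player, using the same trembles.

For all small $\epsilon>0$, the two basic solutions give max-min strategies of $\Gamma(\epsilon)$, and hence an NE. Their realization weights are positive rational functions. Each behavioral probability $r_i(qa)/r_i(q)$ is a bounded rational function, so it converges. Its limit is determined by the leading terms that Theorem 5 returns. These limits form an EFPE. It remains to show that $\delta=0$.

(a) This is case 2 of Corollary 6.

(b) Number the actions $1,\dots,k$, and put $w_j'=w_j+2^{-\ell-j}$. Replacing $\epsilon$ by $\epsilon^{2^{\ell+k}}$ changes no limit and gives the integer exponents $2^{\ell+k}w_j+2^{k-j}$. Their subset sums are distinct modulo $2^k$, so (a) applies.

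(c) Draw each $\gamma_a$ independently from an evenly spaced grid in $[1,1+2^{-\ell}]$. Take the grid large enough for case 3 of Corollary 6, with $\ell+1$ in place of $\ell$, to apply to both programs. The grid points have polynomial length. A union bound over the two programs completes the proof. ∎
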